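# Non parametric estimation of the jump coefficient of a diffusion with unknown Lévy measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump diffusion with diffusion coefficient $\sigma$ and jump coefficient $\xi$, both of smoothness $\alpha$, is sampled at times $0,\Delta,\dots,n\Delta$. Its Lévy measure is unknown and need not have a density, be symmetric or be close to a stable one. In this generality, existing estimators of $\xi^2$ and $\sigma^2+\xi^2$ have rate $(n\Delta)^{-\alpha/(2\alpha+1)}$ at best. We construct an adaptive estimator which exploits both the abundance of small jumps and the singularities of the Lévy measure, and which is often faster by a power of $n$. When $n\Delta\to\infty$ and $n\Delta^2\to0$ polynomially, we determine the sup-norm minimax rates for both functions, logarithms included, for every jump activity $\beta\in[0,2)$. If $\alpha\beta\ge1$, the whole function $\sigma^2+\xi^2$ is estimated at the parametric rate $(n\Delta)^{-1/2}$.

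**Résumé.** On détermine les vitesses minimax d'estimation de $\xi^2$ et de $\sigma^2+\xi^2$ pour une diffusion à sauts dont la mesure de Lévy est inconnue. Elles sont atteintes par un estimateur adaptatif qui tire parti des petits sauts et des singularités de cette mesure.

## 1 Introduction

Let $X$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t-})\,dL_t,\tag{1}$$
where $W$ is a Brownian motion, $L$ is a centred pure jump Lévy process, and $X_0,W,L$ are independent. The Lévy measure $\nu$ is normalised by $\int z^2\nu(dz)=1$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, and we write $T=n\Delta$. None of $b,\sigma,\xi,\nu$ is known. We ask how accurately $\xi^2$ and $g=\sigma^2+\xi^2$ can be recovered on a compact interval, taken to be $A=[0,1]$.

The usual approach regresses squared increments on the position. Bandi and Nguyen (2003) and Hanif et al. (2012) use kernels. Schmisser (2013) uses model selection and obtains the adaptive rate $T^{-\alpha/(2\alpha+1)}+\sqrt\Delta$ for $g$. She deduces an estimator of $\xi^2$, and points out that no minimax rates were known for this model.

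Faster rates are known when the small jumps are assumed to be locally $\beta$-stable. The information on a scale parameter then gains a factor $(\Delta\ln(1/\Delta))^{-\beta/2}$ (Aït-Sahalia and Jacod 2008; Bayraktar and Clément 2025). Mies (2021) estimates a state-dependent stable index and intensity. With bandwidth $h$ he guarantees the rate $\sqrt{Th}\,\Delta^{-\beta/8}$ for the index, and conjectures that it is not optimal. These works rely on the explicit form of the stable Lévy density.

Here no form is imposed on $\nu$. Suppose that $\nu(|z|>r)$ is merely of order $r^{-\beta}$ for small $r$, and set
$$\delta_n=\left(\frac{(\Delta\ln n)^{\beta/2}\ln n}{T}\right)^{\alpha/(2\alpha+1)}.$$
We prove that the sup-norm minimax rates are
$$r_n(g)=\delta_n+T^{-1/2},\qquad r_n(\xi^2)=\delta_n+T^{-1/2}+\left(\frac{\Delta}{\ln n}\right)^{1-\beta/2},\tag{2}$$
and that they are attained without knowing $\alpha$ or $\beta$. The last term is the cost of separating small jumps from Brownian motion. We treat it by the method of Jacod and Reiss (2014).

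The main step, Theorem 5, bounds the error on $\xi$ up to a constant factor, and needs no assumption on the shape of $\nu$. It also shows that singularities of $\nu$ are exploited automatically. For instance, a single atom in a finite Lévy measure gives the rate $(\ln n/T)^\alpha$, up to a remainder.

The method rests on the following observation. Divide an increment by $\xi(X_{k\Delta})$, and add simulated Gaussian noise to bring its Gaussian variance up to a fixed level. The law of the result is unknown, but it hardly depends on $X_{k\Delta}$. We therefore look for the smoothest scaling and noise level that make the transformed increments look independent of the position.

Several ingredients have precedents. Estimation by independence of residuals goes back to Manski (1983), and the addition of simulated noise to Cook and Stefanski (1994). Davies and Kovac (2001) choose the simplest function that passes multiscale tests. Our ramp tests are capped versions of the statistic of Hill (1975). The role of Hellinger moduli in singular problems is classical (Ibragimov and Has'minskii 1981). Adaptation to them, for a location parameter and independent data, is studied by Compton and Valiant (2025), who also use interval tests, and by Wang and Gao (2026).

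Section 2 gives the assumptions. Sections 3 and 4 contain the estimators and their upper bounds, Section 5 the lower bounds, and Section 6 the proofs.

## 2 Model

We fix a known integer $K\ge2$ and write $N(r)=\nu(|z|>r)$. For $m=\lceil\alpha\rceil-1$, let $\|f\|_\alpha$ be the maximum of the sup-norms on $A$ of $f,\dots,f^{(m)}$ and of the $(\alpha-m)$-Hölder constant of $f^{(m)}$ on $A$. This norm is nondecreasing in $\alpha$.

**A1.**
1. The functions $b,\sigma,\xi$ are $K$-Lipschitz, $|b(0)|\le K$, and $1/K\le\sigma,\xi\le K$.
2. $\int z^2\nu(dz)=1$, $\int z^4\nu(dz)\le K$, and $N(r)\le Kr^{-2+1/K}$ for all $r>0$.

**A2.** For some unknown $\alpha\in[1,K]$, $\|\sigma\|_\alpha\le K$ and $\|\xi\|_\alpha\le K$.

**A3.** $1/n\le\Delta\le n^{-1/K}$.

These three assumptions hold throughout. Integration by parts and the Cauchy–Schwarz inequality give
$$\int_{|z|\le r}z^2\nu(dz)\lesssim r^{1/K},\qquad \int_{|z|>r}|z|\,\nu(dz)\lesssim r^{-1+1/K},\qquad N(r_0)\ge\frac1{4K}\tag{3}$$
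for all $r>0$ and some $r_0=r_0(K)>0$.

We use three tuning constants, which depend only on $K$. First $\kappa_1$ is chosen large, then $\kappa_2$ large and $\kappa_3$ small. Unless stated otherwise, $c$, $C$ and $\lesssim$ refer to constants depending only on these quantities and on the number $\rho$ below. Statements hold for $n$ large enough. Set
$$\ell=\sqrt{\kappa_1\ln n},\quad \varepsilon=\kappa_1\sqrt{\Delta\ln n},\quad \theta_n=\sqrt{\kappa_3\ln n},\quad q=\Delta N(\varepsilon),\quad \bar q=\Delta N(\sqrt{\Delta\ln n}).$$
Then $1/n\lesssim q\le\bar q\to0$. A jump of $L$ is called *large* if its modulus exceeds $\varepsilon$. An event is *negligible* if its probability is $O(n^{-2})$.

**Lemma 1.** *Let $X_0=x\in A$, and set*
$$Y=\frac{X_\Delta-x}{\sqrt\Delta},\qquad Z=\frac{L_\Delta}{\sqrt\Delta},\qquad Y^0=\sigma(x)\frac{W_\Delta}{\sqrt\Delta}+\xi(x)Z.$$

1. *$\mathbb E(Y-Y^0)^2\lesssim\Delta$ and $\mathbb EY^4\lesssim1/\Delta$.*
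2. *Let $r\ge\sqrt{\Delta\ln n}$. Outside a negligible event, $L_\Delta$ is within $Cr$ of the sum of its jumps of modulus greater than $r$. Moreover $\mathbb P(|Y|>\ell)\le\bar q+Cn^{-2}$.*
3. *Outside a negligible event, if there is at most one large jump in $[0,\Delta]$, then $|Y-Y^0|\lesssim\varepsilon(\ell+|Y^0|)$.*
4. *$\mathbb P\big(|Y|\wedge|Y^0|\wedge|Z|\ge\sqrt{\kappa_1}\,\ell/(2K)\big)\ge2q/3$.*

A *window* is a subinterval of $A$ with endpoints in $n^{-1}\mathbb Z$. Let $n_I=\#\{0\le k<n:X_{k\Delta}\in I\}$ and
$$\Omega_\rho=\{n_I\ge\rho n|I|\text{ for every window }I\text{ with }|I|\ge\varepsilon\}.$$
Recurrence is needed only to make this observable event likely. Stationarity and mixing are not used.

**A4.** $xb(x)\le K-x^2/K$ for all $x$, $\mathbb EX_0^2\le K$, and $T\ge\ln^2n$.

**Lemma 2.** *Under A4, there is $\rho=\rho(K)>0$ such that $\mathbb P(\Omega_\rho^c)\lesssim1/T$.*

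## 3 Estimation of $\xi$ up to a constant

Write $\operatorname{osc}f=\sup_Af-\inf_Af$. The loss in this section is $d(\tilde\xi,\xi)=\operatorname{osc}\ln(\tilde\xi/\xi)$, which ignores constant factors.

### 3.1 Construction of the estimator

Let $Y_k=(X_{(k+1)\Delta}-X_{k\Delta})/\sqrt\Delta$. Let $G,G_0,G_1,\dots$ be independent standard Gaussian variables, independent of everything else. Denote by $\mathscr C_\alpha$ the set of pairs $f=(u,v):A\to[1/M,M]^2$ with $\|u\|_\alpha,\|v\|_\alpha\le M$. The constant $M=M(K)$ is chosen so that $\mathscr C_\alpha$ contains
$$f^*=\Big(1/\xi,\ \sqrt{2K^4-\sigma^2/\xi^2}\Big).$$
For a window $I$ with $n_I\ge1$, set
$$U_k^f=u(X_{k\Delta})Y_k+v(X_{k\Delta})G_k,\qquad \hat P_I^fF=\frac1{n_I}\sum_{X_{k\Delta}\in I}F(U_k^f),\qquad s_I=\sqrt{\frac{\ln n}{n_I}}.$$

The test functions are $E_\theta(y)=e^{i\theta y}$ and a dictionary $\mathscr D$ consisting of:

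- the *ramps* $F(y)=\min\{1,w^{-1}\ln_+(|y|/\ell)\}$, for $w=1,\dots,n$;
- the *indicators* $F(y)=\mathbf 1\{\ell e^{i/n}\le|y|\le\ell e^{j/n}\}$, for integers $0\le i\le j\le n^2$.

Put $\iota_F=0$ for a ramp and $\iota_F=1$ for an indicator. For $t\ge0$, let
$$F^t(y)=\sup_{|s|\le t}F(e^sy),\qquad F^{-t}(y)=\inf_{|s|\le t}F(e^sy).$$
Finally, let $\hat q=n_A^{-1}\#\{k:X_{k\Delta}\in A,\ |Y_k|>\ell\}$.

A pair $f$ is *admissible* if, for all windows $I,J$ containing observations and all $F\in\mathscr D$,
$$|\hat P_I^fE_1-\hat P_J^fE_1|\le\kappa_2(s_I+s_J+\varepsilon),\tag{4}$$
$$\sqrt{\hat P_I^fF}\le(1+\kappa_2\varepsilon)\sqrt{\hat P_J^fF^{\kappa_2\varepsilon}}+\kappa_2(s_I+s_J+\iota_F\hat q).\tag{5}$$
Condition (4) equalises the Gaussian parts across windows, and (5) equalises the jumps.

Let $\hat\alpha$ be the largest element of $n^{-1}\mathbb Z\cap[1,K]$ such that $\mathscr C_{\hat\alpha}$ contains an admissible pair. Let $\hat f=(\hat u,\hat v)$ be such a pair, or $(1,1)$ if there is none. Admissibility is a Borel condition, so the choice can be made universally measurable. The estimator is $\check\xi=1/\hat u$.

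### 3.2 Error of the adaptive estimator

The first lemma controls the effect of freezing the coefficients during one step.

**Lemma 3.** *In the setting of Lemma 1, let $u,v\in[1/(2M),2M]$, $U=uY+vG$ and $U^0=uY^0+vG$. For $F\in\mathscr D$ and $|s|\le1$,*
$$\mathbb EF^s(U)\le(1+C\varepsilon)\,\mathbb EF^{s+C\varepsilon}(U^0)+C(n^{-2}+\iota_Fq^2).$$
*The same holds with $U$ and $U^0$ exchanged.*

To $f=(u,v)$ we attach $\lambda=u\xi$ and $\tau=(u^2\sigma^2+v^2)^{1/2}$. Let $P_I^fF$ be the average of $x\mapsto\mathbb EF(\lambda(x)Z+\tau(x)G)$ over the observations $X_{k\Delta}\in I$.

**Lemma 4.** *With probability at least $1-C/n$, the pair $f^*$ is admissible, $\hat q\lesssim\bar q+s_A$, and the following holds. For all $f\in\mathscr C_\alpha$, all windows with $n_I\ge1$ and $|I|\le c$, and all $F\in\mathscr D$, $|s|\le1/2$, $\theta\in\{1,\theta_n\}$,*
$$|\hat P_I^fE_\theta-P_I^fE_\theta|\lesssim\theta t_I+s_I,\qquad\text{where } t_I=C(|I|^\alpha+\varepsilon),\tag{6}$$
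$$\sqrt{\hat P_I^fF^s}\le(1+C\varepsilon)\sqrt{P_I^fF^{s+t_I}}+C(s_I+\iota_Fq).\tag{7}$$
*Inequality (7) also holds with $\hat P$ and $P$ exchanged.*

The error depends on $\nu$ through two quantities. The first is
$$w_\nu=\min\{j\in\mathbb N,\ j\ge1:N(e^j\varepsilon)\le N(\varepsilon)/8\}.$$
By (3), $w_\nu\lesssim\ln n$ for every $\nu$. It is bounded if $N(r)\asymp r^{-\beta}$ near $0$ with $\beta>0$.

The second measures how well one interval detects a dilation. Let $\bar\nu$ be the image of $\nu$ under $z\mapsto|z|$. For an interval $B$, let $B^t=\bigcup_{|s|\le t}e^sB$. Define
$$D_\nu(\delta,r)=\sup_{B\subset[r,\infty)}\ \max_\pm\Big(\sqrt{\bar\nu(B)}-\sqrt{\bar\nu(e^{\pm\delta}B^{\delta/4})}\Big)_+^2,$$
where the supremum is over intervals. We also set $e_n=\varepsilon+(\ln n/n)^{\alpha/(2\alpha+1)}$.

**Theorem 5.** *Let $\rho>0$. Under A1–A3, on $\Omega_\rho$ and outside an event of probability at most $C/n$, the error $\omega=d(\check\xi,\xi)$ satisfies*
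$$\omega\lesssim\left(\frac{w_\nu^2\ln n}{T\,N(\varepsilon)}\right)^{\alpha/(2\alpha+1)}+w_\nu\varepsilon.\tag{8}$$
*Moreover, either $\omega\le Ce_n$ or*
$$D_\nu(\omega,C\varepsilon/\omega)\lesssim\frac{\ln n}{T\omega^{1/\alpha}}+\frac{\bar q^2}{\Delta}.\tag{9}$$

In (8), the horizon $T$ of the classical rate is replaced by $TN(\varepsilon)$, the expected number of jumps that stand out from the Brownian noise. The remainder is $\sqrt\Delta$ up to logarithms, even for jumps of infinite variation.

**Corollary 6.** *Assume A1–A4. For each Lévy measure below, with probability at least $1-C/T$, we have $d(\check\xi,\xi)\le C_\nu(\text{rate}+e_n)$.*

| | Lévy measure | rate |
|---|---|---|
| (a) | any finite measure | $(\ln n/T)^{\alpha/(2\alpha+1)}$ |
| (b) | density $c(z_0-\lvert z\rvert)^{\gamma-1}$ on $(-z_0,z_0)$, $0<\gamma<2$ | $(\ln n/T)^{\alpha/(\gamma\alpha+1)}$ |
| (c) | any finite measure with an atom | $(\ln n/T)^{\alpha}$ |
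| (d) | $N(r)\asymp r^{-\beta}$ near $0$, $\beta>0$ | $\delta_n$ |
| (e) | masses proportional to $2^k$ at $\pm2^{-k}$, $k\ge1$ | $(\varepsilon\ln n/T)^{\alpha/(\alpha+1)}$ |

The Lévy measures of the four models simulated by Schmisser (2013) fall under (c), (a), (a) and (e) respectively.

## 4 Estimation of $\sigma^2+\xi^2$ and of $\xi^2$

Only two numbers remain to be estimated: the total variance and the Gaussian variance of the transformed increments. Set
$$\hat m=\frac1{n_A}\sum_{X_{k\Delta}\in A}\big(\hat u^2(X_{k\Delta})Y_k^2+\hat v^2(X_{k\Delta})\big),\qquad \hat t=-\frac2{\theta_n^2}\ln\big|\hat P_A^{\hat f}E_{\theta_n}\big|,$$
$$\hat g=\frac{\hat m-\hat v^2}{\hat u^2},\qquad \hat\xi^2=\frac{\hat m-\hat t}{\hat u^2}.$$

For $0\le\beta\le2-1/K$, let $\Theta(\alpha,\beta)$ be the set of models satisfying A1, A2, A4 and
$$K^{-1}r^{-\beta}\le N(r)\le Kr^{-\beta}\qquad(0<r\le1/K).$$
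The minimax statements use the sampling condition
$$n^{-1+1/K}\le\Delta\le n^{-1/2-1/K}.\tag{10}$$
Sup-norms of estimation errors are taken over $A$.

**Theorem 7.** *Uniformly over the models satisfying A1–A4,*
$$\|\hat g-g\|_\infty\le O_{\mathbb P}(1)\,\big(d(\check\xi,\xi)+e_n+T^{-1/2}\big).$$
*Under (10), uniformly over $\Theta(\alpha,\beta)$,*
$$\|\hat g-g\|_\infty=O_{\mathbb P}(r_n(g)),\qquad\|\hat\xi^2-\xi^2\|_\infty=O_{\mathbb P}(r_n(\xi^2)).$$

For every $\beta>0$, $r_n(g)$ is smaller than $T^{-\alpha/(2\alpha+1)}$ by a power of $n$. If $\alpha\beta\ge1$, then (10) gives $\delta_n=o(T^{-1/2})$, so the rate for $g$ is parametric.

## 5 Lower bounds

Infima are over all estimators, including randomised ones. In this section and its proofs, constants may also depend on $\alpha$ and $\beta$.

We first suppose that only $\xi$ is unknown: $b(x)=-x$, $\sigma=1$, $X_0\sim\mathcal N(0,1)$, and $\nu$ is given. Let $\nu^{(t)}$ be the image of $\nu$ under $z\mapsto e^tz$, and
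$$H_\nu(\delta)=\sup_{|t|\le\delta}\int\big(\sqrt{d\nu}-\sqrt{d\nu^{(t)}}\big)^2.$$
Let $\nu_\beta$ have density $\Lambda(z)=c_\beta|z|^{-1-\beta}(1+z^2)^{-5}$ if $0<\beta<2$, and $\Lambda(z)=c_0(1+z^2)^{-5}$ if $\beta=0$. The constant is fixed by $\int z^2\Lambda(z)dz=1$.

**Theorem 8.** *Let $\xi$ range over the functions allowed by A1 and A2.*

1. *For every $\nu$ satisfying A1, if $\delta\le c$ and $T\delta^{1/\alpha}H_\nu(\delta)\le c$, then*
$$\inf_{\tilde\xi}\sup_\xi\mathbb P\big(d(\tilde\xi,\xi)\ge\delta/2\big)\ge1/4.$$
2. *If $\nu=\nu_\beta$ and $T\ge n^{1/K}$, the same conclusion holds with $\delta=c\delta_n$. It then also holds for the loss $\|\tilde\xi^2-\xi^2\|_\infty$.*

We have $H_\nu(\delta)\lesssim\delta^2$ for Gaussian or Laplace jumps, and $H_\nu(\delta)\le2\nu(\mathbb R)$ in case (c). In case (b),
$$H_\nu(\delta)\lesssim\int_0^{\delta}t^{\gamma-1}dt+\delta^2\int_\delta^1t^{\gamma-3}dt\lesssim\delta^\gamma.$$
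So, up to logarithmic factors and the remainder $e_n$, knowing $\nu$ would not improve the rates (a)–(c) for these measures. For $\nu_\beta$, the rate (d) is exact whenever it dominates $e_n$.

**Theorem 9.** *Let $\alpha\ge1$ and $\beta\in[0,2)$, let $K$ be large enough, and assume (10). For $\Phi=g$ and for $\Phi=\xi^2$,*
$$\inf_{\tilde\Phi}\sup_{\Theta(\alpha,\beta)}\mathbb P\big(\|\tilde\Phi-\Phi\|_\infty\ge c\,r_n(\Phi)\big)\ge1/4.$$
*Hence the rates (2) are minimax, and $\hat g$ and $\hat\xi^2$ attain them adaptively.*

**Remark 10.** We do not claim that Theorems 5 and 8 match for every single $\nu$. In particular, we have no lower bound in case (e). Minimax optimality for $g$ and $\xi^2$ is proved only under (10). The estimator is defined by a feasibility problem whose numerical solution we do not study.

## 6 Proofs

Two elementary facts are used repeatedly.

*Perturbation.* If $F\in\mathscr D$, $|s|\le1$ and $0\le t\le1/16$, then
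$$|y-y'|\le t(\ell+|y|\vee|y'|)\ \Longrightarrow\ F^s(y)\le F^{s+8t}(y').\tag{11}$$
Indeed, $F^s(y)>0$ forces $|y|\ge\ell/e$. Then $|y'/y-1|\le4t$, so $|\ln(y'/y)|\le8t$. It remains to note that $(F^s)^{t'}\le F^{s+t'}$ for $t'\ge0$.

*Concentration.* Let $V_0,\dots,V_{n-1}\in[0,1]$ be adapted to a filtration, and let $m_k$ be the conditional mean of $V_k$ given the past. For each fixed $j$, with probability at least $1-n^{-j}$,
$$\Big|\sqrt{\textstyle\sum V_k}-\sqrt{\textstyle\sum m_k}\Big|\le C_j\sqrt{\ln n}.\tag{12}$$
Indeed, $\exp(a\sum V_k-(e^a-1)\sum m_k)$ has mean at most 1. A union bound gives
$$\Big|\sum(V_k-m_k)\Big|\le a\sum m_k+C_j\frac{\ln n}{a}$$
for all $a=2^{-i}\in[1/n,1]$. Optimising over $a$ yields (12).

### 6.1 Proof of Theorem 5

Rounding $\alpha$ down to $n^{-1}\mathbb Z$ changes the bounds by bounded factors, so we assume $\alpha\in n^{-1}\mathbb Z$. We work on $\Omega_\rho$ and on the event of Lemma 4. Since $f^*$ is admissible, $\hat f$ is admissible and lies in $\mathscr C_\alpha$. We drop the superscript $\hat f$.

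The functions $\lambda$ and $\tau$ attached to $\hat f$ are bounded above and away from zero, and have bounded Hölder norms. We have $\omega=\operatorname{osc}\ln\lambda\lesssim1$. Put $\omega'=\operatorname{osc}\tau$.

If $\|\phi\|_\alpha\lesssim1$, then
$$\operatorname{Lip}(\phi)\lesssim(\operatorname{osc}\phi)^{1-1/\alpha}.\tag{13}$$
This is trivial for $\alpha=1$. For $\alpha>1$, take an interval containing $x$ of length $1\wedge(\operatorname{osc}\phi)^{1/\alpha}$. On it, the Taylor polynomial of $\phi$ at $x$ has oscillation $\lesssim\operatorname{osc}\phi$. Markov's inequality for polynomials then bounds $\phi'(x)$.

**Bound of $\omega'$.** Write $\mathbb Ee^{isZ}=e^{\psi(s)}$. The Lévy–Khintchine formula and (3) give
$$|\psi'(s)|\le(2+|s|)\mu_n,\qquad\mu_n:=\int\big(z^2\wedge\sqrt\Delta|z|\big)\nu(dz)\lesssim\Delta^{1/(2K)}.$$
We claim that
$$\omega'\lesssim e_n+\mu_n\omega.\tag{14}$$

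Let $a$ be a small constant. We may assume that $\omega'/\varepsilon$ exceeds a large constant, so that $a\,\omega'^{1/\alpha}\ge\varepsilon$. Take windows $I$ and $J$, with lengths between $a\,\omega'^{1/\alpha}$ and $2a\,\omega'^{1/\alpha}$, containing a minimum point and a maximum point of $\tau$ respectively. By (13), $\tau$ varies by at most $\omega'/4$ on each of them.

Now $P_IE_1$ is an average of $e^{-\tau(x)^2/2}e^{\psi(\lambda(x))}$. Moreover
$$e^{\psi(\lambda(x))}=e^{\psi(\lambda(0))}+O(\mu_n\omega),\qquad e^{\psi(\lambda(0))}=1+O(\mu_n).$$
Therefore $\operatorname{Re}(P_IE_1-P_JE_1)\ge c\omega'-C\mu_n\omega$. By (4) and (6),
$$c\omega'\le C\Big(\mu_n\omega+a\omega'+\varepsilon+\sqrt{\ln n/(an\,\omega'^{1/\alpha})}\Big),$$
with $c$ and $C$ independent of $a$. For small $a$, this proves (14).

**Comparison of the extreme values of $\lambda$.** Since $q\le1$, $e_n$ is at most the right side of (8). We may therefore assume $\omega\ge C_1e_n$ with $C_1$ large.

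Let $\lambda_+$ and $\lambda_-$ be the maximum and minimum of $\lambda$, so that $\lambda_+=e^\omega\lambda_-$. Set
$$\eta=(\omega\wedge1)/20\asymp\omega,\qquad S_\pm=\lambda_\pm Z+\tau(0)G,\qquad \bar s=\sqrt{\ln n/(n\omega^{1/\alpha})}.$$
Take windows $I_\pm$ of length about $a\,\omega^{1/\alpha}$ containing points where $\lambda=\lambda_\pm$. Choose first $a$ small and then $C_1$ large. By (13) and (14), the oscillation of $\ln\lambda$ on $I_\pm$ and the numbers $\omega'$, $t_{I_\pm}$, $\kappa_2\varepsilon$ are then at most any prescribed small multiple of $\eta$.

Applying (11) on $\{|G|\le\ell\}$, we get for every $F\in\mathscr D$
$$\mathbb EF^{-\eta}(S_\pm)\le P_{I_\pm}F^{-\eta/2}+Cn^{-2},\qquad P_{I_\pm}F^{\eta/2}\le\mathbb EF^\eta(S_\pm)+Cn^{-2}.$$
We link these inequalities by (7), then (5), then (7) again. This gives
$$\sqrt{\mathbb EF^{-\eta}(S_\pm)}\le(1+C\varepsilon)\sqrt{\mathbb EF^\eta(S_\mp)}+C(\bar s+\iota_F\bar q).\tag{15}$$

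**Proof of (8).** Let $Q(t)=\mathbb P(|S_-|>\ell e^t)$. For $\kappa_1$ large, Lemma 1.4 gives $Q(0)\ge q/2$. Apply Lemma 1.2 with $r=e^{w_\nu}\varepsilon$. For $w=w_\nu+w_0$, with $w_0$ a large constant integer, it gives
$$Q(w-1)\le\Delta N(e^{w_\nu}\varepsilon)+Cn^{-2}\le q/4\le Q(0)/2.$$

Let $F$ be the ramp of width $w$, and
$$\Psi(t)=\mathbb EF(e^tS_-)=\frac1w\int_{-t}^{w-t}Q(s)\,ds.$$
For $t\in[0,1]$, we have $\Psi(t)\le Q(-t)$ and $\Psi'(t)\ge Q(-t)/(2w)$. Hence $(\sqrt\Psi)'(t)\ge\sqrt{Q(-t)}/(4w)$, and
$$\sqrt{\Psi(2\eta)}-\sqrt{\Psi(\eta)}\ge\frac{\eta}{4w}\sqrt{Q(-\eta)}.\tag{16}$$

Suppose that $|G|\le2\sqrt{\ln n}$ and $F(e^{2\eta}S_-)>0$. For $\kappa_1$ large, $|\tau(0)G|\le|S_-|/2$. Since $S_+=e^\omega S_--(e^\omega-1)\tau(0)G$, it follows that
$$|S_+|\ge\tfrac12(e^\omega+1)|S_-|\ge e^{3\eta}|S_-|.$$
Thus $\Psi(2\eta)\le\mathbb EF^{-\eta}(S_+)+Cn^{-2}$. Combining this with (15) and (16),
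$$\frac\eta{4w}\sqrt{Q(-\eta)}\lesssim\varepsilon\sqrt{Q(-\eta)}+\bar s.$$
As $Q(-\eta)\ge q/2$, we obtain $\omega\lesssim w\varepsilon+w\sqrt{\ln n/(nq\,\omega^{1/\alpha})}$. This is (8).

**Proof of (9).** Let $B\subset[C\varepsilon/\omega,\infty)$ be an interval, with $C$ large. Since $N(n)\le n^{-2}$, we may assume $B\subset(0,n]$. Fix a sign. Let $F$ be the smallest indicator in $\mathscr D$ that equals 1 on $\lambda_\pm B^{2\eta}/\sqrt\Delta$.

By Lemma 1.2, outside a negligible event, both $\sqrt\Delta S_+/\lambda_+$ and $\sqrt\Delta S_-/\lambda_-$ are within $O(\varepsilon)$ of the sum of the large jumps. This error is a small multiple of $\eta\inf B$. Two or more large jumps occur with probability at most $q^2$. Exactly one occurs, with modulus in $B$, with probability $\Delta\bar\nu(B)e^{-q}$. Therefore
$$\mathbb EF^{-\eta}(S_\pm)\ge\Delta\bar\nu(B)-q^2-Cn^{-2},$$
$$\mathbb EF^\eta(S_\mp)\le\Delta\bar\nu(e^{\pm\omega}B^{5\eta})+q^2+Cn^{-2}.$$
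As $5\eta\le\omega/4$, inequality (15) gives $\Delta D_\nu(\omega,C\varepsilon/\omega)\lesssim\bar s^2+\bar q^2$. This is (9). ∎

### 6.2 Proof of Corollary 6

We use Lemma 2 and Theorem 5. Case (d) follows from (8). In the other cases, we may assume that $\omega/e_n$ exceeds a large constant. Then (9) holds and $r=C\varepsilon/\omega$ is small. For finite $\nu$ we have $\bar q^2/\Delta\lesssim\Delta$, and in case (e) we have $\bar q^2/\Delta\lesssim1$. It remains to bound $D_\nu(\delta,r)$ from below for bounded $\delta$.

- **(a)** By (3) and $N(R)\le R^{-2}$, the function $\sqrt N$ drops by a fixed amount between $r_0$ and some fixed $R$. Cover this range by $O(1/\delta)$ steps of ratio $e^{3\delta/4}$. On one step, starting at $z$ say, the drop is $\gtrsim\delta$. The choice $B=(z,\infty)$ gives $D_\nu\gtrsim\delta^2$.
- **(b)** For $B=[z_0e^{-\delta/2},z_0]$, the set $e^\delta B^{\delta/4}$ has no mass. So $D_\nu\gtrsim\delta^\gamma$.
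- **(c)** If $z$ is an atom of $\bar\nu$, the choice $B=[z,\infty)$ gives $D_\nu\gtrsim1$.
- **(e)** Take $B=[z,\infty)$, where $z$ is the smallest atom above $r$. This atom carries at least half of $\bar\nu(B)\asymp1/r$. So $D_\nu\gtrsim1/r$.

Solving (9) for $\omega$ gives the table. In case (a), the constant depends on $\nu$ only through an upper bound on $\nu(\mathbb R)$. ∎

### 6.3 Proof of Theorem 7

We keep the events and notation of Section 6.1.

**Bound for $\hat g$.** Let $R_k=(Y_k^2-g(X_{k\Delta}))/\xi^2(X_{k\Delta})$. Since $\hat u^2g+\hat v^2=\lambda^2+\tau^2$, the number $\hat m$ is the average of
$$(\lambda^2+\tau^2)(X_{k\Delta})+\lambda^2(X_{k\Delta})R_k.$$
By Lemma 1.1, on $\{X_{k\Delta}\in A\}$, the conditional means of $R_k$, $|R_k|$ and $R_k^2$ are $O(\sqrt\Delta)$, $O(1)$ and $O(1/\Delta)$ respectively. Also $n_A\ge\rho n$.

Replacing the factor $\lambda^2(X_{k\Delta})$ by $\lambda^2(0)$ therefore costs $\omega\,O_{\mathbb P}(1)$. By orthogonality of martingale increments, the average of the $R_k$ is $O_{\mathbb P}(T^{-1/2}+\sqrt\Delta)$. With (14), we get
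$$\|\hat m-\lambda^2-\tau^2\|_\infty\le O_{\mathbb P}(1)(\omega+e_n+T^{-1/2}).\tag{17}$$
The first claim follows, because $\hat g-g=(\hat m-\lambda^2-\tau^2)/\hat u^2$.

On $\Theta(\alpha,\beta)$, cases (a) and (d) give $\omega\lesssim\delta_n+e_n$ uniformly. Under (10) there is $c=c(K)>0$ such that $\varepsilon\le n^{-c}T^{-1/2}$, $(\ln n/n)^{\alpha/(2\alpha+1)}\le n^{-c}\delta_n$ and $\mu_n\le n^{-c}$. This gives the rate for $g$, and also
$$e_n+\mu_n\omega\lesssim n^{-c}r_n(g).\tag{18}$$

**Bound for $\hat\xi^2$.** Partition $A$ into windows of length between $e_n^{1/\alpha}$ and $3e_n^{1/\alpha}$. On each, $t_I+s_I\lesssim e_n$. By (6), (14) and the bound on $\psi'$,
$$\hat P_AE_{\theta_n}=\exp\Big(-\tfrac12\theta_n^2\tau(0)^2+\psi(\theta_n\lambda(0))\Big)+O\big(\theta_n^2(e_n+\mu_n\omega)\big).$$
Since $|\psi(s)|\le s^2/2$, the exponential has modulus at least $n^{-c/2}$ for $\kappa_3$ small. Moreover, for $s\ge1$,
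$$|\operatorname{Re}\psi(s)|\le\Delta\int\big(2\wedge s^2z^2/\Delta\big)\nu(dz)\lesssim\Delta^{1-\beta/2}s^\beta.$$
Taking logarithms and using (18), we find
$$|\hat t-\tau(0)^2|\lesssim(\Delta/\ln n)^{1-\beta/2}+r_n(g).$$
We conclude by (14), (17) and the identity $\hat\xi^2-\xi^2=(\hat m-\hat t-\lambda^2)/\hat u^2$. ∎

### 6.4 Proof of Lemma 1

The Burkholder–Davis–Gundy inequality and Gronwall's lemma give $\mathbb E|X_t-x|^p\lesssim\Delta$ for $p=2,4$ and $t\le\Delta$. Item 1 then follows from the Itô isometry and the Lipschitz bounds.

**An exponential bound.** For $r\ge\sqrt{\Delta\ln n}$, let $L^r$ be $L$ minus its jumps of modulus greater than $r$. For every predictable process $h$ with $|h|\le1$, outside a negligible event,
$$\sup_{t\le\Delta}\Big|\int_0^th\,dW\Big|+\sup_{t\le\Delta}\Big|\int_0^th\,dL^r\Big|\le C_0r,\tag{19}$$
where $C_0$ depends only on $K$.

For $W$, this is the Gaussian martingale inequality. The drift of $L^r$ contributes at most $\Delta/r\le r$. For the compensated small jumps, use the exponential supermartingale with parameter $\pm a$, where $a=\gamma\ln n/r$ and $\gamma=1/(4K^2)$. Its compensator is at most
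$$\Delta a^2e^{ar}\int_{|z|\le r}z^2\nu(dz)\lesssim n^\gamma\Delta^{1/(2K)}\ln^2n\to0.$$
So the level $Cr$ is exceeded with probability $O(n^{-\gamma C})$, which proves (19).

The removed jumps are independent of $(W,L^r)$, so (19) also holds conditionally on them. Item 2 follows. For its second part we use Gronwall's lemma for the drift, and take $\kappa_1$ large.

**Items 3 and 4.** Condition on the large jumps. Suppose there is at most one, of size $z$, with $z=0$ if there is none. By (19) with $r=\varepsilon$ and Gronwall's lemma, outside a negligible event, $|X_t-x|\lesssim\varepsilon$ before this jump and $|X_t-x|\lesssim\varepsilon+|z|$ on $[0,\Delta]$.

Apply (19) again to the integrands $\sigma(X_{t-})-\sigma(x)$ and $\xi(X_{t-})-\xi(x)$, truncated at $C(\varepsilon+|z|)$. This gives $\sqrt\Delta|Y-Y^0|\lesssim\varepsilon(\varepsilon+|z|)$. Also by (19), $|z|\lesssim\varepsilon+\sqrt\Delta|Y^0|$. Item 3 follows.

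Exactly one large jump occurs with probability $qe^{-q}$. It contributes at least $|z|/K$ in modulus to each of $\sqrt\Delta Y$, $\sqrt\Delta Y^0$ and $\sqrt\Delta Z$. The other terms have conditional $L^2$ norm $O(\sqrt\Delta+\Delta|z|)$, which is $o(|z|)$ uniformly in $|z|>\varepsilon$. Chebyshev's inequality gives item 4. ∎

### 6.5 Proof of Lemma 2

Let $\mathcal L$ be the generator of (1), and $V(x)=\sqrt{1+x^2}$. Then $\mathcal LV\le C-V/K$, and the martingale part of $V(X_T)$ has variance $O(T)$. Hence $\int_0^TV(X_t)dt\lesssim T$ with probability $1-O(1/T)$. On this event, $X$ spends time at least $T/2$ in a fixed interval $[-R,R]$.

**Time spent in a window.** Let $I$ have centre $x_0$ and length $8h\ge\varepsilon$. Choose a positive convex $C^2$ function $\varrho$, equal to $|x-x_0|$ for $|x-x_0|\ge h$, with $\varrho''\lesssim1/h$. We compose it with a concave function, in the manner of Eberle (2016):
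$$\phi=\varpi\circ\varrho,\qquad\varpi(r)=\int_0^r\exp\big(-C_*(s^{1/K}+s^2)\big)ds.$$
By concavity,
$$\mathcal L\phi\le\varpi'(\varrho)\mathcal L\varrho+\tfrac12\sigma^2\varpi''(\varrho)\varrho'^2.$$
Let $r=|x-x_0|$. If $r\le2h$, the right side is at most $C/h$. If $r>2h$, then $\varrho$ is affine within distance $r/2$ of $x$, and (3) gives $\mathcal L\varrho\lesssim r^{-1+1/K}+r$. In that case $\mathcal L\phi\le-\varpi'(r)$ for $C_*$ large. Altogether,
$$\mathcal L\phi\le\frac Ch\mathbf 1_{|x-x_0|\le2h}-c\,\mathbf 1_{|x|\le R}.$$

The function $\phi$ is bounded and 1-Lipschitz. So the martingale part of $\phi(X)$ has bounded jumps and predictable variation $O(T)$. By Bernstein's inequality, it is at most $cT/8$ in modulus with probability $1-2e^{-c'T}$. Itô's formula then shows that $X$ spends time $\gtrsim hT$ in the middle half of $I$.

**Number of observations.** It follows that $X$ visits the middle half of $I$ during $\gtrsim nh$ sampling intervals. Given the past up to the first visit within such an interval, $X$ lies in $I$ at the end of the interval with probability at least $1-C\Delta/h^2\ge1/2$. Since $nh\gg\ln n$, inequality (12), applied along these stopping times, gives $n_I\gtrsim nh$. A union bound over the $O(n^2)$ windows, using $T\ge\ln^2n$, ends the proof. ∎

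### 6.6 Proof of Lemma 3

Suppose there is at most one large jump and $|G|\le\ell$. Outside a negligible event, Lemma 1.3 gives $|U-U^0|\lesssim\varepsilon(\ell+|U^0|)$. By (11),
$$F^s(U)\le F^{s+C\varepsilon}(U^0),\qquad F^s(U^0)\le F^{s+C\varepsilon}(U).$$
Two or more large jumps have probability at most $q^2$. This settles the case of indicators.

Let $F$ be a ramp of width $w$. By the Mecke formula, the mean of a nonnegative functional $\Phi$ on the event that there is a large jump is at most
$$\int_0^\Delta\int_{|z|>\varepsilon}\mathbb E\Phi^{t,z}\,\nu(dz)\,dt,$$
where $\Phi^{t,z}$ is computed after adding to $L$ a jump $z$ at time $t$.

After this insertion, $\|X_{t-}-x\|_2\lesssim\sqrt\Delta$ and $\sup_{t'\le\Delta}\|X_{t'}-x\|_2\lesssim|z|$. With $\zeta=z/\sqrt\Delta$, write $U=u\xi(X_{t-})\zeta+V$ and $U^0=u\xi(x)\zeta+V^0$. The Itô isometry gives
$$\|V\|_2+\|V^0\|_2\lesssim1+\sqrt\Delta|z|,\qquad\|U-U^0\|_2\lesssim\sqrt\Delta|\zeta|.$$
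Since $|\zeta|\lesssim|U|\wedge|U^0|+|V|+|V^0|$, we have
$$w|F^s(U)-F^s(U^0)|\le\frac{|U-U^0|}{1\vee(|U|\wedge|U^0|)}\lesssim\frac{|U-U^0|}{|\zeta|}\big(1+|V|+|V^0|\big).$$
By Cauchy–Schwarz, the right side has mean $O(\sqrt\Delta(1+\sqrt\Delta|z|))$.

We integrate in $(t,z)$, using $\sqrt\Delta\int_{|z|>\varepsilon}|z|\nu(dz)\le1\lesssim N(\varepsilon)$. The event that there is a large jump thus contributes $O(\sqrt\Delta\,q/w)$ to $\mathbb E|F^s(U)-F^s(U^0)|$.

On the other hand, by Lemma 1.4 with $\kappa_1$ large, each of $|U|$ and $|U^0|$ exceeds $e^2\ell$ with probability at least $q/2$. So $\mathbb EF^s(U)$ and $\mathbb EF^s(U^0)$ are at least $q/(2w)$. The contribution above is therefore absorbed by the factor $1+C\varepsilon$. ∎

### 6.7 Proof of Lemma 4

We apply (12) to at most $n^C$ sequences, and we assume $\max_k|G_k|\le\ell$. The total probability of failure is $O(1/n)$. No constant in this proof depends on $\kappa_2$.

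**Admissibility of $f^*$.** Lemmas 1.2 and 1.4, with (12), give $q\lesssim\hat q+s_A$ and $\hat q\lesssim\bar q+s_A$. For $f^*$, the variable $U^0$ has the law of $Z+\sqrt2K^2G$, whatever the starting point. So (4) follows from Lemma 1.1 and (12). Likewise, (5) follows from (12) and from Lemma 3, used once in each direction. In both cases it suffices to take $\kappa_2$ large.

**Uniform bounds.** Fix $I$, and let $t=C(|I|^\alpha+1/n)$. By Taylor's formula, every $f\in\mathscr C_\alpha$ is within $t$ on $I$ of a pair $p$ of polynomials in $x-\inf I$. These have degree at most $K$ and bounded coefficients in $n^{-1}\mathbb Z$, so there are at most $n^C$ such pairs. As $|I|\le c$, we need only those with values in $[1/(2M),2M]^2$ on $I$. For $X_{k\Delta}\in I$,
$$|U_k^f-U_k^p|\le t(|Y_k|+|G_k|)\lesssim t(\ell+|U_k^p|).$$

To prove (7), we make four replacements:

1. replace $f$ by $p$, using (11);
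2. round the exponent of $F$ up to $n^{-1}\mathbb Z$, and pass to conditional means by (12);
3. freeze the coefficients, using Lemma 3;
4. replace $p$ by $f$, using (11) on $\{|G|\le\ell\}$.

Each step increases the exponent by $O(t+\varepsilon)$. The same steps in reverse order give the converse inequality.

For (6), note that
$$|E_\theta(U_k^f)-E_\theta(U_k^p)|\le2\min\{1,\theta t(|Y_k|+|G_k|)\}.$$
This bound does not depend on $f$, and its conditional mean is $O(\theta t)$. By (12), its average over $I$ is $O(\theta t+s_I)$. Next apply (12) to the real and imaginary parts of $E_\theta(U_k^p)$, rescaled to $[0,1]$. Freezing the coefficients costs $O(\theta\sqrt\Delta)$ by Lemma 1.1, and returning to $f$ costs $O(\theta t)$. ∎

### 6.8 Proof of Theorem 8

Take a smooth function $\phi\ge0$, supported in $(0,1)$, with maximum 1. For $h=C\delta^{1/\alpha}\le1$ and $0\le j<\lfloor1/h\rfloor$, let
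$$\xi_j(x)=\exp\big(\delta\phi(x/h-j)\big),\qquad I_j=[jh,(j+1)h].$$
For $C$ large, these functions satisfy A1 and A2. Let $\mathbb P_j$ correspond to $\xi_j$, and $\mathbb P_*$ to $\xi=1$. We need two facts.

First, in all these models,
$$\mathbb E\int_0^T\mathbf 1_{I_j}(X_t)\,dt\lesssim hT.\tag{20}$$
To see this, apply Itô's formula to a convex $C^2$ function $\varrho$ with $|\varrho'|\le1$ and $\varrho''\ge\mathbf 1_{I_j}/h$. The jump term is nonnegative, and $\sup_t\mathbb E|X_t|\lesssim1$.

Second, consider two models with drift $-x$, $\sigma=1$ and the same initial law. Suppose their compensated jumps have kernels $\Pi_x$ and $(1+m_x)\Pi_x$, with bounded second moments and $\sup_x\int m_x^2d\Pi_x<\infty$. Girsanov's theorem (Jacod and Shiryaev 2003, Chapter III) gives, even for continuous observation,
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\lesssim\mathbb E'\int_0^T\!\!\int m_{X_t}^2\,d\Pi_{X_t}\,dt.\tag{21}$$
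Here $\mathbb P'$ is the second model. We have used $(1+m)\ln(1+m)-m\le m^2$, and Cauchy–Schwarz for the drift correction $\int z\,m_x\,d\Pi_x$.

**Item 1.** Compare each of $\mathbb P_0$ and $\mathbb P_*$ with the model whose jump kernel is $\Pi_x=\frac12(\nu+\nu^{(\ln\xi_0(x))})$. In both comparisons, $\int m_x^2d\Pi_x\le H_\nu(\delta)\mathbf 1_{I_0}(x)$. By (20), (21) and Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_*$ are within $1/2$ in total variation for $c$ small. Since $d(\xi_0,1)=\delta$, the claim follows.

**Item 2.** We shall prove that, for the discrete observations,
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_*)\lesssim Th\delta^2(\Delta\ln n)^{-\beta/2}.\tag{22}$$
For $\delta=c\delta_n$, the right side is $O(c^2\ln n)$. The number of hypotheses is at least a fixed power of $n$, and they are $\delta$-separated for both losses. Fano's inequality then gives the result.

Under $\mathbb P_j$, the jump density at $x$ is $\Lambda_x(z)=\Lambda(z/\xi_j(x))/\xi_j(x)$. It is even. Since $|z\Lambda'(z)|\lesssim\Lambda(z)$,
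$$|\Lambda_x-\Lambda|\lesssim\delta\,\mathbf 1_{I_j}(x)\Lambda.\tag{23}$$
For $\beta=0$, (22) now follows from (20) and (21). For $\beta>0$, we must show that the Brownian motion hides the small jumps. We use Duhamel's formula, as is usual for heat kernel bounds (see Chen et al. 2017).

*Bounds on the kernels.* For $t\le2$, let $\Gamma_t(y)=t^{\beta/2}\Lambda(|y|\vee\sqrt t)$. This function is nonincreasing in $|y|$, and
$$\int\Gamma_t\lesssim1,\qquad\Gamma_t(y/2)\lesssim\Gamma_t(y),\qquad\Gamma_s*\Gamma_t\lesssim\Gamma_{s+t}\quad(s,t\le1).$$
For the last bound, the convolution is $O((s+t)^{-1/2})$, which suffices if $|y|\le\sqrt{s+t}$. Otherwise we bound it by $C(\Gamma_s(y/2)+\Gamma_t(y/2))$.

Let $\gamma_t(x,y)$ be the transition density of $dX=-Xdt+dW$. For $t\le1$, it is $O(\Gamma_t(y-e^{-t}x))$. For any even $\tilde\Lambda$ with $|\tilde\Lambda|\le\Lambda$,
$$\Big|\int\big[\gamma_t(x+z,y)+\gamma_t(x-z,y)-2\gamma_t(x,y)\big]\tilde\Lambda(z)dz\Big|\lesssim t^{-\beta/2}\Gamma_t(y-e^{-t}x).\tag{24}$$
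For $|z|\le\sqrt t$, this follows from Taylor's formula. For $|z|>\sqrt t$, use $\Lambda(z)=t^{-\beta/2}\Gamma_t(z)$ and the convolution bound.

Let $\mathcal J_j$ and $\mathcal J_*$ be the jump parts of the generators. For a family of kernels $Q=(Q_t)_{t\le t_0}$, put
$$(\mathcal T_jQ)_t=\int_0^tQ_s\,\mathcal J_j\gamma_{t-s}\,ds,$$
where the product is composition of kernels, and define $\mathcal T_*$ in the same way. By Itô's formula, the transition kernels satisfy $p^j=\gamma+\mathcal T_jp^j$ and $p^*=\gamma+\mathcal T_*p^*$. In particular they have densities. For $r\in\{2,\infty\}$, define
$$\|Q\|_{(r)}=\sup_{t\le t_0,\ y}\ \Gamma_t(y)^{-1}\big\|x\mapsto Q_t(x,e^{-t}x+y)\big\|_{L^r(dx)}.$$
By (24), $|(\mathcal T_jQ)_t(x,e^{-t}x+y)|$ is at most a constant times
$$\int_0^t(t-s)^{-\beta/2}\int|Q_s(x,e^{-s}x+y')|\,\Gamma_{t-s}(y-e^{s-t}y')\,dy'\,ds.\tag{25}$$
By Minkowski's inequality, $\mathcal T_j$ and $\mathcal T_*$ have norm $O(t_0^{1-\beta/2})$ for both norms. The same holds for the norm $\sup_{t,x}\int|Q_t(x,y)|dy$. So for a small fixed $t_0$ the Neumann series converge, and $\|p^j\|_{(\infty)}\lesssim1$. With the Gaussian initial law and the Chapman–Kolmogorov equation, this bounds the density of $X_t$ uniformly in $t\ge0$.

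Now take $t_0=\Delta$. We have
$$p^j-p^*=\sum_{i\ge0}\mathcal T_*^i(\mathcal T_j-\mathcal T_*)p^j.$$
By (23), the bound (25) holds for $\mathcal T_j-\mathcal T_*$ with the extra factor $\delta\mathbf 1_{I_j}(e^{-s}x+y')$. This factor has $L^2(dx)$ norm $O(\delta\sqrt h)$. Hence $\|p^j-p^*\|_{(2)}\lesssim\delta\sqrt h\,\Delta^{1-\beta/2}$, and in particular
$$\int(p_\Delta^j-p_\Delta^*)^2(x,e^{-\Delta}x+y)\,dx\lesssim h\delta^2\Delta^2\Lambda(|y|\vee\sqrt\Delta)^2.\tag{26}$$

*Bound of the divergence.* The function $p(y)=p^*_\Delta(x,e^{-\Delta}x+y)$ is the density of $\int_0^\Delta e^{s-\Delta}(dW_s+dL_s)$. The jumps below $\sqrt\Delta$ contribute a centred variable of variance $o(\Delta)$. The number of other jumps is Poisson with mean $o(1)$. Considering the cases of no such jump and of exactly one, we get
$$p(y)\gtrsim\Delta^{-1/2}e^{-2y^2/\Delta}\ \text{ for all }y,\qquad p(y)\gtrsim\Delta\Lambda(y)\ \text{ for }|y|\ge3\sqrt\Delta.$$

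We use the chain rule, bound each Kullback divergence by the $\chi^2$ divergence, and apply (26) and the bound on the marginal densities. Splitting the integral at $|y|=y_n=a\sqrt{\Delta\ln n}$ gives
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_*)\lesssim nh\delta^2\int\frac{\Delta^2\Lambda(|y|\vee\sqrt\Delta)^2}{p(y)}\,dy\lesssim nh\delta^2\big(\Delta^{2-\beta}n^{2a^2}+\Delta y_n^{-\beta}\big).$$
For a small constant $a$, the second term dominates. This proves (22). ∎

### 6.9 Proof of Theorem 9

It suffices to treat each term of (2) separately. Theorem 8.2 gives the term $\delta_n$ for both functions, since $\sigma$ is fixed there.

For the other two terms, we perturb the model $\mathbb P_*$ with $\nu=\nu_\beta$. An even jump density $\tilde\Lambda$ between $\Lambda/2$ and $2\Lambda$ defines a model (1) with constant jump coefficient $\xi^2=\int z^2\tilde\Lambda(z)dz$. Its normalised Lévy measure is the image of $\tilde\Lambda(z)dz$ under $z\mapsto z/\xi$. For $K$ large, all the models below belong to $\Theta(\alpha,\beta)$.

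**The term $T^{-1/2}$.** Take $\tilde\Lambda=(1+cT^{-1/2}\mathbf 1_{|z|>1})\Lambda$. Both $g$ and $\xi^2$ change by an amount of order $T^{-1/2}$. By (21), the divergence is $O(c^2)$, and the two-point argument applies.

**The term $(\Delta/\ln n)^{1-\beta/2}$.** Under (10), this term matters only if $\beta>1$. We adapt the construction of Jacod and Reiss (2014). Let $\varphi$ be an even real Schwartz function with $\varphi(0)=0$, whose Fourier transform equals 1 on $[-1,1]$. Set $\theta=C\sqrt{\ln n/\Delta}$, $a=c\theta^{\beta-2}$, and
$$\tilde\Lambda(z)=\Lambda(z)+a\theta\varphi(\theta z)/z^2,\qquad\tilde\sigma^2=1-a.$$
Since $|\varphi(y)|\lesssim y^2(1+|y|)^{-20}$, we have $|\tilde\Lambda-\Lambda|\le\Lambda/2$ for $c$ small. The new value of $\xi^2$ is $1+a$.

The function $s\mapsto\int(1-\cos sz)(\tilde\Lambda-\Lambda)(z)dz$ has second derivative $a$ on $[-\theta,\theta]$, so it equals $as^2/2$ there. This exactly compensates the change in $\sigma^2$.

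In both models, the innovations $X_{(k+1)\Delta}-e^{-\Delta}X_{k\Delta}$ are independent and identically distributed. Their characteristic functions agree on $[-\theta,\theta]$ and are bounded by $e^{-\Delta s^2/8}$. For $C$ large, their densities therefore differ by at most $n^{-3}$. Their variances are bounded, so splitting at $|y|=n$ shows that their total variation distance is $O(n^{-2})$. The two samples are thus at total variation distance $O(1/n)$, while the values of $\xi^2$ differ by $a\asymp(\Delta/\ln n)^{1-\beta/2}$. ∎
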